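# Sharp Outage Thresholds for Asynchronous Sensitivity-Based Distributed NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much asynchronism a large network under cooperative distributed model predictive control (DMPC) tolerates when lost packets and stalled processors cause random outages of unbounded duration. If the sensitivity-based iteration is contractive and the centralized MPC is stabilizing, the closed loop is exponentially stable, with constants independent of the number of agents, unless some path through space and time meets too many outages. Conversely, such paths destabilize a simple network with arbitrarily small model mismatch under every controller, including centralized ones that know all outages in advance. On $D$-dimensional grids, the two results match for every distribution of outage durations. For outage tails $\nu z^{-\alpha}$ with small $\nu$, networks of all sizes can be stabilized exactly when $\alpha>D+1$. For $1<\alpha<D+1$, the largest stabilizable network has $\Theta(\nu^{-D/(D+1-\alpha)})$ agents, and the asynchronous scheme attains this order.

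## 1. Introduction

Cooperative DMPC solves a centralized optimal control problem (OCP) by iterations among neighboring agents. Stability after finitely many synchronous iterations is known for several optimizers (Bestler and Graichen, 2019; Stomberg et al., 2025), including sensitivity-based distributed programming (SBDP) (Pierer von Esch et al., 2024). Pierer von Esch et al. (2026) prove stability for asynchronous SBDP and report large savings in execution time over Wi-Fi. Their aim is control over best-effort networks. Their theorem, however, requires synchronized MPC steps and a deterministic delay bound, which such networks do not provide.

Optimizers for static problems can converge under unbounded delays or random losses (Bertsekas and Tsitsiklis, 1989; Bastianello et al., 2021). In closed loop, an unstable plant keeps moving while information is missing. Networked control handles this by limiting the share of time during which a channel is down (De Persis and Tesi, 2015; Cetinkaya et al., 2017; Feng et al., 2017) or by stochastic Lyapunov conditions (Quevedo and Nešić, 2012). In a large network, however, some agent is out at almost every instant. Scalable mean-square conditions exist for special network classes (Lee and Bhattacharya, 2015; Diwadkar and Vaidya, 2016), but under heavy-tailed outages the state need not have bounded moments.

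This paper asks which outages a large network can survive, and whether any controller survives more than asynchronous SBDP. We prove the following.

- Stability is guaranteed by a bound on the outages met along paths in space and time (Theorem 1). This gives size-independent guarantees for every packet loss probability below one and for heavy-tailed outages (Theorem 2).
- If long outages are too frequent relative to the growth of the graph, no controller stabilizes a network of scalar unstable agents. Controllers that wait for the slowest agent fail on large networks for every unbounded outage distribution (Theorem 3).
- On grids, asynchronous SBDP tolerates exactly the outage distributions that the best controller for this scalar network tolerates (Theorem 4).

The path estimates build on ideas from greedy lattice animals (Cox et al., 1993; Martin, 2002). Through these, the exponent $D+1$ is known for the workload of the Poisson hail model (Foss et al., 2018) and the throughput of fork-join networks (Zeng et al., 2018). Those systems obey monotone max-plus recursions. A feedback loop has no such structure, and the main work here is to reduce it to a path problem in both directions. We also use the tracking argument of real-time iterations (Diehl et al., 2005) and spatial decay of sensitivity (Shin et al., 2022). Dimension-dependent limits of another kind, on the coherence of formations, are due to Bamieh et al. (2012).

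Section 2 states the problem and Section 3 the control scheme. Section 4 proves stability, and Section 5 proves the converse. Section 6 verifies the assumptions for a benchmark, and Section 7 concludes.

*Notation:* The graph distance is $d(i,j)$, and $B(i,r)=\{j: d(i,j)\le r\}$. For a stacked quantity $v=[v_i]$, let
$$\|v\|_b=\max_i\|v_i\|,\qquad |v|_{o,\beta}=\max_i e^{-\beta d(o,i)}\|v_i\|.$$
Predicted trajectories carry the supremum of a fixed pointwise norm. Signals are extended to negative times by their initial values. The constant $c$ may change from line to line and never depends on the number of agents, the schedule or the initial state.

## 2. Problem statement

Consider $M$ agents on a connected undirected graph, with neighborhoods $\mathcal N_i$ and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The graph has *dimension at most* $D\in\mathbb N$ if $|B(i,r)|\le c_G(1+r)^D$ for all $i$ and $r$. The plant is
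$$\dot x_i=f_i(x_i,u_i,[x_j]_{j\in\mathcal N_i})+w_i,\qquad u_i\in\mathbb U_i,\tag{1}$$
where $f_i$ vanishes at the origin and $0\in\mathbb U_i$. The unknown signal $w_i$ represents model mismatch and satisfies, for some $\varepsilon\in[0,1]$,
$$\|w_i(t)\|\le\varepsilon\max_{j\in\bar{\mathcal N}_i}\ \sup_{s\in[t-2,t]}\|x_j(s)\|.\tag{2}$$
The centralized OCP with initial state $\xi$ is
$$\min_{\bar u}\ \sum_i\Big(V_i(\bar x_i(T))+\int_0^T l_i(\bar x_i,\bar u_i,[\bar x_j]_{j\in\mathcal N_i})\,d\tau\Big)\tag{3}$$
subject to the nominal dynamics, $\bar x(0)=\xi$ and $\bar u_i(\tau)\in\mathbb U_i$. Dynamics and costs are neighbor-affine, that is, $f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j)$ and likewise for $l_i$. The goal is to stabilize the origin under conditions that do not tighten as $M$ grows.

## 3. Asynchronous sensitivity-based DMPC with outages

### 3.1. Local problems and control law

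We use the local OCP of Pierer von Esch et al. (2026). Given state and adjoint trajectories $p_j=(\hat x_j,\hat\lambda_j)$, $j\in\bar{\mathcal N}_i$, agent $i$ solves
$$\min_{\bar u_i}\ V_i(\bar x_i(T))+\int_0^T\Big(l_i(\bar x_i,\bar u_i,[\hat x_j])+\sum_{j\in\mathcal N_i}g_{ji}^\top\bar x_i\Big)d\tau\tag{4}$$
subject to $\dot{\bar x}_i=f_i(\bar x_i,\bar u_i,[\hat x_j])$, $\bar x_i(0)=\xi_i$ and $\bar u_i(\tau)\in\mathbb U_i$. The sensitivities are
$$g_{ji}=\nabla_{x_i}l_{ji}(\hat x_j,\hat x_i)+\nabla_{x_i}f_{ji}(\hat x_j,\hat x_i)^\top\hat\lambda_j.$$
Let $U_i(p;\xi_i)$ be the optimal input and $\Phi_i(p;\xi_i)$ the associated state and adjoint trajectory. The iteration runs without common MPC steps.

**Algorithm 1** (agent $i$). Starting from guesses $p_j(0)$, for example zero, repeat:

1. Measure $x_i$ and solve (4) with the newest trajectories available.
2. Apply the resulting input until it is replaced. Hold its final value if the horizon runs out.
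3. Broadcast the new $p_i$ to the neighbors without waiting for a reply.

### 3.2. Description of the outage process

A *schedule* consists of update times, finitely many in each bounded interval, and the time stamps of the data used. Let $p_i(t)$ be the trajectory held by agent $i$ at time $t$. If its latest completed update used $x_i(\sigma_i)$ and $p_j(\sigma_{ij})$, $j\in\bar{\mathcal N}_i$, then
$$\begin{aligned}p_i(t)&=\Phi_i\big([p_j(\sigma_{ij})];x_i(\sigma_i)\big),\\ u_i(t)&=U_i\big([p_j(\sigma_{ij})];x_i(\sigma_i)\big)(\min\{t-\sigma_i,T\}).\end{aligned}\tag{5}$$
The stamps are nonnegative, precede the completion of the update and are nondecreasing in $t$. Before the first update they are zero, with $u_i=0$ and $p_i(t)=p_i(0)$. Let $\sigma_i^-(t)$ be the oldest stamp. Given $h\in(0,1]$, agent $i$ is *late* at time $t$ if $t-\sigma_i^-(t)>h$.

An *outage pattern* is an array $\zeta_{i,n}\in\mathbb N_0$, $n\in\mathbb N_0$. If $\zeta_{i,n}\ge1$, agent $i$ has an outage during $[n,n+\zeta_{i,n})$. A schedule is *$h$-regular outside $\zeta$* if, whenever $i$ is late at time $t$, some $j\in\bar{\mathcal N}_i$ has an outage with $n\le t\le n+\zeta_{j,n}+1$.

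Two examples show the scope of this model. In both, iterations and successful transmissions each take at most $\delta\le h/6$.

*Stalled agents.* Let agents be suspended during their outages. If no outage in $\bar{\mathcal N}_i$ meets $[t-h,t]$, the data used by $i$ are at most $4\delta$ old. The schedule is therefore $h$-regular outside $\zeta$.

*Packet loss.* Let the degrees be at most $\Delta$, and let packets be lost independently with probability $p_L<1$. Divide each unit interval into $\lceil4/h\rceil$ equal windows. Set $\zeta_{i,n}=1$ if some link into $i$ loses every packet sent in some window of $[n,n+1)$, and $\zeta_{i,n}=0$ otherwise. If $i$ is late at time $t$, one link has lost everything sent in $[t-h,t-3\delta]$, and this interval contains a window. Hence the schedule is $h$-regular outside $\zeta$, and
$$\mathbb P(\zeta_{i,n}=1)\le(5\Delta/h)\,p_L^{\,h/(5\delta)-1}.\tag{6}$$

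A *chain* from $i=i_0$ is a sequence of triples $(i_k,n_k,z_k)$, $k=1,\dots,m$, with integers $1\le z_k\le\zeta_{i_k,n_k}$ and $n_k+z_k\le n_{k+1}$. Its weight is $\Sigma=\sum_kz_k$ and its length is $\ell=\sum_kd(i_{k-1},i_k)$. For $\theta\in(0,1]$, the *excess* at $i$ is
$$X_i(\theta)=\sup_{\text{chains from }i}\big(\Sigma-\theta(\ell+n_m)\big),$$
where the empty chain contributes zero. It is the outage time that a traveler can collect beyond a charge of $\theta$ per edge and per unit of time. By the triangle inequality, $X_j\le X_i+\theta d(i,j)$. For a single agent, finite excess resembles the duration condition of De Persis and Tesi (2015).

### 3.3. Algorithmic analysis

**Assumption 1.** There are $R\in(0,\infty]$, $L\ge1$ and $C\in[1/4,1)$ such that the following holds for arguments of norm at most $R$. Each $f_i$ is $L$-Lipschitz in the block-maximum norm. The maps $\Phi_i$ and $U_i$ are well defined, vanish at the origin and satisfy
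$$\|\Phi_i(p;\xi_i)-\Phi_i(p';\xi_i')\|\le C\max_j\|p_j-p_j'\|+L\|\xi_i-\xi_i'\|,\tag{7a}$$
$$\begin{aligned}\|U_i(p;\xi_i)(\tau)-U_i(p';\xi_i')(0)\|\le{}&L\big(\max_j\|p_j-p_j'\|+\|\xi_i-\xi_i'\|\big)\\&+L\tau\big(\max_j\|p_j\|+\|\xi_i\|\big)\end{aligned}\tag{7b}$$
for $\tau\in[0,T]$, with maxima over $j\in\bar{\mathcal N}_i$.

Estimate (7a) is the incremental form of the contraction that the cited SBDP papers obtain for short horizons. Section 6 verifies it for a long horizon. Put
$$\mu=-\tfrac12\log C,\qquad C_1=Ce^\mu=\sqrt C,\qquad L_p=L/(1-C_1),$$
and note that $e^\mu\le2$.

**Lemma 1.** *For $\|\xi\|_b\le R/L_p$, the map $\Phi(\cdot;\xi)$ has a unique fixed point $p^*(\xi)$ with $\|p^*\|_b\le R$. Let $\kappa_i(\xi)=U_i(p^*(\xi);\xi_i)(0)$. In every norm $|\cdot|_{o,\beta}$ with $0\le\beta\le\mu$, the maps $p^*$ and $\kappa$ are Lipschitz with constants $L_p$ and $3LL_p$.*

*Proof.* By (7a), $\Phi(\cdot;\xi)$ maps the ball of radius $R$ contractively into itself. The weights of neighbors differ by a factor of at most $e^\mu$, so
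$$|\Phi(p;\xi)-\Phi(p';\xi')|_{o,\beta}\le C_1|p-p'|_{o,\beta}+L|\xi-\xi'|_{o,\beta}.$$
Inserting the fixed points gives the first constant, and (7b) with $\tau=0$ gives the second. ∎

At a fixed point, the optimality conditions of the problems (4) coincide with those of (3). We therefore call $\kappa$ the centralized MPC law.

## 4. Stability analysis

**Assumption 2.** There are $K,\gamma_*>0$ and $R'\in(0,\infty]$ such that solutions of $\dot{\tilde x}=f(\tilde x,\kappa(\tilde x))$ with $\|\tilde x(0)\|\le R'$ exist and satisfy $\|\tilde x(t)\|\le Ke^{-\gamma_*t}\|\tilde x(0)\|$. The norm is either the block-maximum norm or, if the graph has dimension at most $D$, the Euclidean norm.

A family of networks is *admissible* if Assumptions 1 and 2 hold with common constants, including $T$, $c_G$ and $D$. It is *global* if $R=R'=\infty$. We fix an admissible family throughout this section. Define
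$$y_i(t)=\max\{\|x_i(t)\|,\|p_i(t)\|\},$$
$$Z_i(t)=\max_{j\in\bar{\mathcal N}_i}\sup\{y_j(s):\min\{\sigma_i^-(t),t-2\}\le s\le t\}.$$
Thus $Z_i$ bounds all data that can still act on agent $i$. The first estimate holds regardless of outages.

**Lemma 2.** *For every schedule, every $o$, $0\le\beta\le\mu$ and $t\ge t_0\ge0$,*
$$|Z(t)|_{o,\beta}\le ce^{c(t-t_0)}|Z(t_0)|_{o,\beta},\qquad\|u_i(t)\|+\|\dot x_i(t)\|\le cZ_i(t),$$
*provided that $ce^{c(t-t_0)}\|Z(t_0)\|_b\le R$.*

*Proof.* The second bound follows from (1), (2), (5) and (7b). Let $S=|Z(t_0)|_{o,\beta}$. Let $m_x(t)$ be the larger of $S$ and $\sup_{[t_0,t]}|x|_{o,\beta}$, and define $m_p(t)$ likewise.

Since stamps are nondecreasing, any value from before $t_0$ that enters $Z_i(t)$ also enters $Z_i(t_0)$. Hence (5) and (7a) give $m_p\le\max\{S,\,C_1m_p+Lm_x\}$, so $m_p\le L_pm_x$. Consequently $|Z|_{o,\beta}\le2L_pm_x$ and $|\dot x|_{o,\beta}\le cm_x$. Gronwall's lemma gives the first bound.

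These estimates hold as long as all arguments lie in the range of Assumption 1. The case $\beta=0$ and continuation across the finitely many updates show that they stay there. ∎

The next lemma shows that an agent's state contracts whenever a ball of fixed radius around it is working, whatever happens farther away.

**Lemma 3.** *There are integers $H\ge4$, $\rho\ge1$ and constants $h,\varepsilon_0,\beta\in(0,1]$, $\Lambda\ge1$, $R_0>0$, with $R_0=\infty$ for global families, such that the following holds. If $\varepsilon\le\varepsilon_0$ and $\|Z(t_0)\|_b\le R_0$, then for every $o$,*
$$Z_o(t)\le e^{\Lambda-1}|Z(t_0)|_{o,\beta},\qquad t\in[t_0,t_0+H].\tag{8a}$$
*If, in addition, no agent in $B(o,\rho)$ is late during $[t_0,t_0+H]$, then*
$$Z_o(t_0+H)\le e^{-1}|Z(t_0)|_{o,\beta}.\tag{8b}$$

*Proof.* Take $\beta=\min\{\mu/2,1/\rho\}$. Estimate (8a) follows from Lemma 2. For (8b), the constants $c$ below do not depend on $H,\rho,h,\varepsilon$. Write $|\cdot|=|\cdot|_{o,\mu}$ and
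$$S=|Z(t_0)|_{o,\beta},\qquad\hat S=ce^{cH}S,\qquad\eta=\sqrt h+e^{-\mu\rho/2}+\varepsilon.$$
By Lemmas 1 and 2, the $(o,\beta)$-norms of $Z,x,\dot x,p,u,p^*(x),\kappa(x)$ are at most $\hat S$ on $[t_0,t_0+H]$. The same bound holds for $|\cdot|$, where agents outside $B(o,\rho)$ contribute at most $e^{-\mu\rho/2}\hat S$.

*Optimization error.* Let $E(t)=|p(t)-p^*(x(t))|\le2\hat S$. For $t>t_0+h$, agents in the ball use stamps in $[t-h,t]$. On this interval $x$ moves by at most $h\hat S$ and $p^*(x)$ by at most $L_ph\hat S$. Subtracting the fixed-point equation for $p^*(x(t))$ from (5) gives
$$E(t)\le C_1\sup_{[t-h,t]}E+\big(L_ph+2e^{-\mu\rho/2}\big)\hat S.$$
By induction, $E(t)\le2C_1^n\hat S+c\eta\hat S$ for $t>t_0+nh$. Taking $n=\lceil h^{-1/2}\rceil-1$ yields $E(t)\le c\eta\hat S$ for $t\ge t_0+\sqrt h$.

By (7b), it follows that $|u-\kappa(x)|\le c\eta\hat S$ for $t\ge t_0+2\sqrt h$. At earlier times this difference is at most $2\hat S$. Since $|w|\le\varepsilon\hat S$,
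$$\int_{t_0}^{t_0+H}\big(|u-\kappa(x)|+|w|\big)\,dt\le cH\eta\hat S.$$

*Comparison with centralized MPC.* Let $\tilde x$ be the nominal closed loop solution whose state at $t_0$ equals $x(t_0)$ on the ball and zero elsewhere. Then $|x(t_0)-\tilde x(t_0)|\le e^{-\mu\rho/2}S$. By Lemma 1, the nominal vector field is $c$-Lipschitz in $|\cdot|$, so Gronwall's lemma gives $|x-\tilde x|\le ce^{cH}\eta S$.

Moreover, $\|\tilde x(t_0)\|_b\le e^{\beta\rho}S\le eS$. Assumption 2 therefore gives
$$|\tilde x(t)|\le c(1+\rho)^{D/2}e^{-\gamma_*(t-t_0)}S,$$
where the polynomial factor is needed only in the Euclidean case.

Agent $o$ is not late, so $Z_o(t_0+H)$ involves only the last two time units. Using $|p|\le L_p|x|+E$, we obtain
$$Z_o(t_0+H)\le c\big((1+\rho)^{D/2}e^{-\gamma_*H}+e^{cH}\eta\big)S.$$
With this $c$, set $\rho=\lceil2(c+1)H/\mu\rceil$. Choose $H$ large and then $h,\varepsilon_0$ small, so that the factor in front of $S$ is at most $e^{-1}$. Finally, choose $R_0$ so that all quantities stay in the ranges of the assumptions and of Lemma 1. ∎

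**Theorem 1.** *For every admissible family there are positive constants $h,\varepsilon_0,\theta,\gamma,c_0,c_1,r_0$, with $r_0=\infty$ for global families, such that the following holds. Let the schedule be $h$-regular outside $\zeta$, let $\varepsilon\le\varepsilon_0$, and let the excesses $X_j=X_j(\theta)$ be finite with $e^{c_1X_j}y_j(0)\le r_0$ for all $j$. Then, for all $i$ and $t\ge0$,*
$$y_i(t)\le c_0e^{-\gamma t}\max_je^{c_1X_j-\gamma d(i,j)}y_j(0)\le c_0e^{c_1X_i-\gamma t}\|y(0)\|_b.\tag{9}$$

*Proof.* With the constants of Lemma 3, set
$$c_1=18\Lambda,\quad\gamma=\tfrac12\min\{\beta,1/H\},\quad\theta=\min\Big\{\frac{\gamma}{c_1},\frac1{4\rho+4}\Big\},\quad r_0=e^{-2\gamma}R_0.$$
Call $(o,k)$ *bad* if an agent in $B(o,\rho)$ is late during the block $[(k-1)H,kH]$. Suppose inductively that $\|Z(kH)\|_b\le R_0$ for $k<N$. Iterating (8) gives
$$Z_i(NH)\le\max_{o_0,\dots,o_N=i}\exp(-N-\beta\ell_o+\Lambda N_b)\,Z_{o_0}(0),\tag{10}$$
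where $\ell_o=\sum_kd(o_{k-1},o_k)$ and $N_b$ counts the bad pairs $(o_k,k)$.

Fix such a sequence. For each bad pair, regularity provides an outage $(j,n)$ with $d(j,o_k)\le\rho+1$ such that $[n,n+\zeta_{j,n}+1]$ meets block $k$. The interval $I_k=[n-H,\,n+\zeta_{j,n}+1+H]$ contains that block and has length at most $3H\zeta_{j,n}$. By the Vitali covering lemma, some pairwise disjoint subfamily of the $I_k$ has total length at least $N_bH/3$.

Disjoint intervals $I_k$ are ordered like their blocks. Their outages thus form a chain from $o_0$ with
$$\Sigma\ge N_b/9,\qquad n_m\le NH,\qquad\ell\le\ell_o+2(\rho+1)\Sigma.$$
The definition of the excess and the choice of $\theta$ give $\Sigma\le X_{o_0}+\theta(\ell_o+NH)+\Sigma/2$. Hence
$$\Lambda N_b\le c_1X_{o_0}+\gamma(\ell_o+NH).$$

Insert this into (10). Since $Z_j(0)=\max_{k\in\bar{\mathcal N}_j}y_k(0)$ and $c_1\theta\le\gamma$,
$$Z_i(NH)\le e^{2\gamma}e^{-\gamma NH}\max_je^{c_1X_j-\gamma d(i,j)}y_j(0)\le R_0.$$
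This closes the induction. Intermediate times are covered by (8a), because $\beta\ge\gamma$. The second inequality in (9) follows from $c_1X_j\le c_1X_i+\gamma d(i,j)$. ∎

Theorem 1 does not require the whole network ever to work at the same time. It remains to bound the excess for random outages.

**Assumption 3.** For a nonincreasing function $F$ and all $i$, $n$ and $z\ge1$, the probability of $\zeta_{i,n}\ge z$, given all entries $\zeta_{j,n'}$ with $n'<n$, is at most $F(z)$.

Simultaneous outages may be arbitrarily correlated. Since the starting times in a chain increase strictly, a given sequence of triples is a chain with probability at most $\prod_kF(z_k)$. Let
$$W(r)=\max_i\sum_j\sum_{n\ge0}e^{-(d(i,j)+n)/r}.$$
In dimension at most $D$, we have $W(r)\le cr\min\{r^D,M\}$ for $r\ge1$.

**Lemma 4.** *Let Assumption 3 hold. Suppose that numbers $r_q>0$, $q\in\mathbb N_0$, satisfy $\sum_q2^q/r_q\le\theta$ and $\pi_q:=2eW(r_q)F(2^q)\le1$. Then, for $s\ge1$,*
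$$\mathbb P(X_i(\theta)>4s)\le e\sum_q\pi_q\exp\big(-\sqrt{s2^{-q}}\big).\tag{11}$$

*Proof.* Let $G_q\ge0$ be the supremum of $m-(\ell+n_m)/r_q$ over chains from $i$ with all $z_k=2^q$. The sum of $\exp(m-(\ell+n_m)/r_q)$ over the nonempty such chains has expectation at most $\sum_{m\ge1}(\pi_q/2)^m\le\pi_q$. Hence $\mathbb P(G_q>g)\le\pi_qe^{-g}$ for $g\ge0$.

In an arbitrary chain, let $m_q$ count the triples with $z_k\ge2^q$. Keeping only these and shortening them shows that $m_q\le G_q+(\ell+n_m)/r_q$. Since $\Sigma\le\sum_q2^qm_q$, we get $X_i\le\sum_q2^qG_q$.

This sum is at most $4s$ if $G_q\le\sqrt{s2^{-q}}$ for $2^q\le s$ and $G_q=0$ for $2^q>s$. A union bound gives (11). ∎

**Theorem 2.** *Let Assumption 3 hold and fix $\theta\in(0,1]$. In each case below there is $\nu_0>0$, independent of $M$, such that all $X_i(\theta)$ are almost surely finite.*

*(i) The degrees are at most $\Delta$ and $F(z)=\nu^z$ with $\nu\le\nu_0$. Then $\mathbb P(X_i>s)\le\nu^{s/2}$.*

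*(ii) The dimension is at most $D$ and $\sum_zz^D(1+\log z)^{D+2}F(z)\le\nu_0$. Then $\mathbb P(X_i>s)\to0$ as $s\to\infty$, uniformly in $i$ and $M$.*

*(iii) The dimension is at most $D$ and $F(z)=\nu z^{-\alpha}$ with $\alpha>D+1$ and $\nu\le\nu_0$. Then $\mathbb P(X_i>s)\le c\nu s^{D+1-\alpha}$ for $s\ge4$.*

*(iv) The dimension is at most $D$ and $F(z)=\nu z^{-\alpha}$ with $1<\alpha<D+1$ and $\nu M^{(D+1-\alpha)/D}\le\nu_0$.*

*Proof.* (i) Require $\nu^{\theta/2}\le1/(2\Delta)$ and $\nu\le1/81$. Then $\sum_{j,n}\nu^{\theta(d(i,j)+n)/2}\le4$ and $\sum_{z\ge1}\nu^{z/2}\le1/8$. The sum of $\nu^{-(\Sigma-\theta(\ell+n_m))/2}$ over nonempty chains therefore has expectation at most $\sum_{m\ge1}2^{-m}=1$. Apply Markov's inequality.

(ii) In Lemma 4, take $r_q=(D+2)\theta^{-1}2^q(1+q)^{(D+2)/(D+1)}$. Then
$$\pi_q\le c\,2^{q(D+1)}(1+q)^{D+2}F(2^q).$$
Since $F$ is nonincreasing, these bounds sum to at most $c\nu_0$, which we make at most one. Dominated convergence in (11) gives the claim.

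(iii) Let $q_s=\lfloor\log_2s\rfloor$ and $r_q=6\theta^{-1}2^q\min\{1+q,\,1+|q-q_s|\}^2$. The first entry of the minimum ensures $\pi_q\le1$ for small $\nu$. The second bounds (11) by
$$c\nu s^{D+1-\alpha}\sum_{k\in\mathbb Z}2^{k(D+1-\alpha)}(1+|k|)^{2D+2}\exp(-2^{-k/2}),$$
and this series converges.

(iv) Let $q_*=\lfloor D^{-1}\log_2M\rfloor$ and $r_q=3\theta^{-1}2^q(1+|q-q_*|)^2$. Then
$$\pi_q\le c\nu\,2^{q(1-\alpha)}\min\{2^{qD},M\}\,(1+|q-q_*|)^{2D+2}.$$
Apart from the polynomial factor, this decays geometrically on both sides of $q_*$. Hence $\sum_q\pi_q\le c\nu M^{(D+1-\alpha)/D}\le1$ for small $\nu_0$, and (11) tends to zero. ∎

By (6), case (i) covers every loss probability $p_L<1$ at an iteration and transmission speed independent of $M$. If also $\nu\le e^{-8c_1}$, then $\mathbb Ee^{2c_1X_i}\le2$. Global families then satisfy
$$\mathbb E\,y_i(t)^2\le2c_0^2e^{-2\gamma t}\|y(0)\|_b^2.$$
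For other admissible families, (9) holds with probability at least $1-2\|y(0)\|_2^2/r_0^2$.

## 5. Limits for arbitrary controllers

From now on, the $\zeta_{i,n}$ are independent with $\mathbb P(\zeta_{i,n}\ge z)=F(z)$. Fix $a>0$ and $\varepsilon,\delta_0\in(0,1]$, and consider the scalar *test network*
$$\dot x_i=ax_i+u_i+\varepsilon\,\omega_{i,n}A_i(n),\qquad t\in[n,n+1),\tag{12}$$
where $u_i\in\mathbb R$ and $A_i(n)=\max_{j\in\bar{\mathcal N}_i}\sup_{[n-1,n]}|x_j|$. The gains $\omega_{i,n}$ are independent of each other and of $\zeta$. They have density $1/(2k_a|\omega|)$ on $e^{-k_a}\le|\omega|\le1$, with $k_a=\max\{1,5/a\}$.

This mismatch satisfies (2). With $l_i=x_i^2+u_i^2$ and $V_i=(a+\sqrt{1+a^2})x_i^2$, each local problem is a scalar regulator that does not depend on $p$. The test networks therefore form a global admissible family.

A *controller* is any measurable rule that produces locally integrable inputs, where $u_i(t)$ may depend on the entire pattern $\zeta$ and on all states up to time $t-\delta_0$. During an outage $[n,n+\zeta_{i,n})$, the input $u_i$ may depend on states only up to time $n$. This class contains centralized, nonlinear and predictive controllers. It also contains Algorithm 1 with stalled agents and iterations lasting at least $\delta_0$.

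A controller *has a barrier* if the outage of any agent imposes this restriction on all inputs. This happens when new inputs are released only after every agent has finished its iterations. A controller *fails* if, for every $x(0)\ne0$,
$$\limsup_{t\to\infty}\ t^{-1}\log\|x(t)\|_b\ge a/2\quad\text{almost surely.}$$
Set
$$b=1+k_a+\log\frac1{\varepsilon\delta_0},\qquad\eta_0=\frac a{4(a+b)},\qquad\chi=\lceil5/\eta_0\rceil.$$

**Lemma 5.** *Suppose that an infinite chain can be chosen as a measurable function of $\zeta$ such that its partial weights and lengths satisfy*
$$\limsup_{m\to\infty}\frac{\Sigma_m-m-\ell_m}{n_m+z_m}\ge1-\eta_0\quad\text{almost surely.}\tag{13}$$
*Then every controller fails.*

*Proof.* For $\xi\in\mathbb R$ and $0<r<1$, the density of $\omega$ gives
$$\mathbb P(|\omega-\xi|\le r)\le e^{k_a}r,\qquad\mathbb P(|1+\xi\omega|\le r)\le\operatorname{artanh}(r)/k_a.$$
Write $\log^-=\max\{0,-\log\}$. Integrating these probabilities against $dr/r$ yields
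$$\mathbb E\log^-|\omega-\xi|\le k_a+1,\qquad\mathbb E\log^-|1+\xi\omega|\le\frac{\pi^2}{8k_a}\le\frac a4.\tag{14}$$
The second moments are also bounded uniformly in $\xi$. Let $\mathcal F_n$ be generated by $\zeta$ and the gains of all unit intervals before $n$. The trajectory up to time $n$ is $\mathcal F_n$-measurable.

*Single moves.* A *move* leads from $(i,n)$ to $(j,n+z)$ with $j\in\bar{\mathcal N}_i$, where either $z=1$ or $[n,n+z)$ lies in an outage of $i$. We claim that, if $A_i(n)>0$,
$$\log A_j(n+z)\ge\log A_i(n)+a(z-1)-\sum_{k=0}^{z-1}\Xi_{n+k}.\tag{15}$$
Here $\Xi_{n+k}\ge0$ is $\mathcal F_{n+k+1}$-measurable. Given $\mathcal F_{n+k}$, it has uniformly bounded second moment, and its mean is at most $b$ for $k=0$ and at most $a/4$ for $k\ge1$.

For $z=1$, the input on $[n,n+\delta_0]$ is $\mathcal F_n$-measurable. Hence
$$A_j(n+1)\ge|x_i(n+\delta_0)|\ge\varepsilon\delta_0A_i(n)\,|\omega_{i,n}-\xi|$$
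for some $\mathcal F_n$-measurable $\xi$, and (14) applies.

For $z\ge2$, the input on all of $[n,n+z)$ is $\mathcal F_n$-measurable. Variation of constants gives $x_i(n+z)=Y_z$, where $Y_0$ is $\mathcal F_n$-measurable and
$$Y_{k+1}=Y_k+\omega_{i,n+k}\,\varepsilon A_i(n+k)\int_k^{k+1}e^{a(z-s)}ds.$$
Thus $|Y_1|\ge\varepsilon A_i(n)e^{a(z-1)}|\omega_{i,n}-\xi_0|$ and $|Y_{k+1}|=|Y_k|\,|1+\xi_k\omega_{i,n+k}|$ for $k\ge1$, with $\mathcal F_{n+k}$-measurable $\xi_k$. Almost surely no factor vanishes, and (14) proves (15).

*Following the chain.* We may start the chain at an agent with nonzero initial state, since this changes $\ell_m$ by a constant. Travel through $i_1,i_2,\dots$ along shortest paths by unit moves. On reaching $i_k$ before time $n_k+z_k$, wait until $n_k$ if necessary and then remain there in a single move until $n_k+z_k$. Otherwise continue at once. These moves depend only on $\zeta$.

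Let $N=n_m+z_m$, and let $N'$ count the unit intervals before $N$ that are not the first of their move. At most $\ell_m$ units of the weight $\Sigma_m$ are missed by traveling, so $N'\ge\Sigma_m-\ell_m-m$. Sum (15) and apply the strong law for martingale differences with bounded variances. At the agent $j$ reached at time $N$,
$$\log A_j(N)\ge\tfrac34aN'-b(N-N')-o(N).$$
By (13), the right side is at least $(a/2-o(1))N$ along a subsequence. ∎

**Theorem 3.** *For the test network on any graph and any agent $o$, the following holds.*

*(i) If $\sum_{s\ge1}|B(o,s)|F(\chi s)\ge\log\chi$, every controller fails.*

*(ii) If $M\sum_{s\ge1}F(\chi s)\ge\log\chi$, every controller with a barrier fails.*

*(iii) If $x_o(0)=1$, then for every controller and every $s\in\mathbb N$,*
$$\mathbb P\Big(\sup_t\|x(t)\|_b\ge e^s\Big)\ge\tfrac12\Big(1-e^{-s|B(o,s)|F(\chi s)}\Big).$$

*Proof.* (i) Call $n$ *favorable* if $\zeta_{j,n+s}\ge\chi s$ for some $s\ge1$ and $j\in B(o,s)$. By independence, $n$ is unfavorable with probability at most $1/\chi$. By the ergodic theorem, the unfavorable times have density at most $1/\chi$.

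Start at $n=0$. If $n$ is favorable, append the first such triple $(j,n+s,\chi s)$ and continue from time $n+s+\chi s$. Otherwise continue from $n+1$. At time $N=n_m+z_m$, we have $N=(\chi+1)\sum_ks_k+N_u$, where $N_u\le N/\chi+o(N)$ counts the unfavorable times visited. Also $\ell_m\le2\sum_ks_k$ and $m\le\sum_ks_k$. Therefore
$$N-(\Sigma_m-m-\ell_m)\le4\sum_ks_k+N_u\le5N/\chi+o(N),$$
and Lemma 5 applies.

(ii) With a barrier, the input of agent $o$ is restricted by the outages $\max_j\zeta_{j,n}$. Repeat (i) with these outages and a chain that stays at $o$. A time is then unfavorable with probability at most $\exp(-M\sum_sF(\chi s))$.

(iii) With probability at least $1-e^{-s|B(o,s)|F(\chi s)}$, some $j\in B(o,s)$ and $n\in[s,2s)$ satisfy $\zeta_{j,n}\ge\chi s$. Reach $(j,n)$ by unit moves and make one move of duration $\chi s$. Given $\zeta$, the losses in (15) have total mean at most $2sb+a\chi s/4$. With probability at least $1/2$, they are at most twice this value. The final logarithmic amplitude is then at least $a\chi s/2-a-4sb\ge s$. ∎

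Part (ii) rules out barriers on large networks for every unbounded outage distribution, even a geometric one. On binary trees, part (i) shows that an exponential moment is necessary, so the exponential tail in Theorem 2(i) cannot be replaced by a heavier one. On grids, the positive and negative results meet exactly.

**Theorem 4.** *Consider the grids $\{1,\dots,n\}^D$ with $F=\nu F_0$, where $F_0$ is the tail of an arbitrary distribution on $\mathbb N$ and $\nu\in(0,1]$. Exactly one of the following statements holds.*

*(A) For every admissible family there is $\nu_0>0$ such that, for $\nu\le\nu_0$, the excesses in Theorem 1 are almost surely finite and $\mathbb P(X_i>s)\to0$ uniformly in $i$ and $M$.*

*(B) For all $\nu,a,\varepsilon,\delta_0$, every controller fails on every sufficiently large test network.*

*Statement (A) holds if $\sum_zz^D(1+\log z)^{D+2}F_0(z)<\infty$. Statement (B) holds if $\sum_zz^DF_0(z)=\infty$.*

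*Proof.* The two criteria follow from Theorems 2(ii) and 3(i). The statements exclude each other, since (A) and Theorem 1 give a stabilizing controller for the test networks when $\nu,\varepsilon,\delta_0$ are small.

To show that one of them holds, define the pattern on all of $\mathbb Z^D$. The excess at the origin increases stochastically with $\nu$ and stochastically dominates every excess on a finite grid. If for each $\theta$ it is almost surely finite for some $\nu$, then (A) holds. Otherwise, fix $\theta$ such that it is infinite with positive probability for every $\nu$. We derive (B).

For a chain from the origin, let $\ell^\circ=\ell+d(i_m,0)$. For $\Gamma\ge1$, define
$$S_N(\nu,\Gamma)=\max\{\Sigma-\Gamma(m+\ell^\circ): n_m+z_m\le N\}\in[0,N].$$
Maximizing chains stay in $B(0,N)$. Concatenation shows that these maxima are superadditive over adjacent time windows, and the pattern is independent and identically distributed in time. By the superadditive ergodic theorem (Kingman, 1968), $S_N/N$ converges almost surely and in mean to a constant $\phi(\nu,\Gamma)$. Let $\phi_*=\inf_{\nu,\Gamma}\phi(\nu,\Gamma)$.

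*Step 1: $\phi_*\ge\theta/6$.* Fix $\nu$, $\Gamma$ and an integer $k\ge2\Gamma(1+2D+4/\theta)$. The proof of Theorem 2(ii) also applies on $\mathbb Z^D$. We can therefore choose a rate $\nu'\le\nu k^{-D}$ at which the truncated pattern $\min\{\zeta,k\}$ has finite excess for $\theta/2$.

Split each chain into its triples of duration less than $k$ and the remaining ones. With positive probability, the remaining parts have unbounded excess for $\theta/2$. There are then chains of arbitrarily large weight with
$$m\le\Sigma/k,\qquad\ell+n_m\le2\Sigma/\theta,\qquad N:=n_m+z_m\le3\Sigma/\theta.$$

Collapse each cube of side $k$ to one agent, keeping the longest outage that starts in the cube at each time. The new pattern has independent entries with tail at most $k^D\nu'F_0\le\nu F_0$. The image of such a chain has the same weight and satisfies $\ell^\circ\le2(\ell/k+Dm)$. By the choice of $k$, its value is at least $\Sigma/2\ge\theta N/6$. Hence $\phi(\nu,\Gamma)\ge\theta/6$.

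*Step 2: $\phi_*=1$.* Put $\psi=\phi_*/2\in(0,1/2]$ and fix $\nu,\Gamma$. A pattern of rate $\nu$ stochastically dominates the maximum of two independent patterns of rate $\nu/2$. Choose $N_1$ with $\mathbb ES_{N_1}(\nu/2,\Gamma)\ge\psi N_1$.

Take a maximizing chain of the first pattern on $[0,N]$ for the penalty $\Gamma'=2(\Gamma+N_1)$. Its gaps contain at least $(N-\Sigma)/N_1-m-1$ disjoint windows of length $N_1$. Fill each window with a maximizing chain of the second pattern for the penalty $\Gamma$, based at the agent where the gap begins. By the triangle inequality and independence,
$$\begin{aligned}\mathbb ES_N(\nu,\Gamma)&\ge\mathbb E\big[\Sigma-\Gamma(m+\ell^\circ)+\psi(N-\Sigma)-N_1(m+1)\big]\\&\ge\psi N+(1-\psi)\,\mathbb ES_N(\nu/2,\Gamma')-N_1.\end{aligned}$$
Divide by $N$, let $N\to\infty$ and take the infimum over $\nu,\Gamma$. This gives $\phi_*\ge\psi+(1-\psi)\phi_*$, so $\phi_*=1$.

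*Step 3: failure.* Given $\nu,a,\varepsilon,\delta_0$, choose $N$ with $\mathbb ES_N(\nu,1)>(1-\eta_0)N$. On any grid containing a translate of $B(0,N)$, concatenate the maximizing chains of the windows $[kN,(k+1)N]$. Their values are independent and identically distributed, so the strong law gives (13). Lemma 5 yields (B). ∎

**Corollary 1.** *Consider test networks on $D$-dimensional grids with $F(z)=\nu z^{-\alpha}$, $\alpha>1$, and sufficiently small fixed $\varepsilon,\delta_0$.*

*(i) Almost sure stabilization for all $M$ at some common $\nu>0$ is possible if and only if $\alpha>D+1$, and Algorithm 1 then achieves it.*

*(ii) For $\alpha<D+1$, Algorithm 1 stabilizes if $M\le c\,\nu^{-D/(D+1-\alpha)}$, and every controller fails if $M\ge c'\nu^{-D/(D+1-\alpha)}$. Controllers with a barrier fail as soon as $M\ge c'/\nu$.*

*(iii) Let $\alpha>D+1$ and $\nu\le\nu_0$, and let one agent start at $1$ and all others at $0$. For large $s\le M^{1/D}$, the probability of an overshoot $e^s$ is $O(\nu s^{D+1-\alpha})$ under Algorithm 1 with $p(0)=0$, and $\Omega(\nu s^{D+1-\alpha})$ under every controller.*

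*Proof.* Part (i) follows from Theorems 1 and 4. The positive claims in (ii) and (iii) follow from (9) and Theorem 2(iv) and (iii). The negative claims follow from Theorem 3, since $|B(o,s)|\ge(s/D)^D$ for $s\le M^{1/D}$. ∎

The instability is collective. A single agent has finite excess whenever $\mathbb E\zeta<\theta$, by the strong law. In a large network, an error amplified during one outage reaches another long outage before it has decayed.

## 6. Analytical validation

We verify Assumptions 1 and 2 for the benchmark of Pierer von Esch et al. (2026),
$$\dot x_i=u_i+\sum_{j\in\mathcal N_i}\sin x_j,\qquad l_i=x_i^2+0.1u_i^2,\qquad|u_i|\le2,$$
with $V_i=0$ and $T=3$. That paper uses three agents. Here the graph is any path or ring.

**i) Contraction.** Put $k=\sqrt{10}$ and $z^\pm=\bar x_i\pm5\bar\lambda_i/k$, and use the norm $\sup_\tau\max_\pm|z^\pm|$. The local problem is strictly convex. With inactive input bounds, its optimality conditions are $\bar u_i=-5\bar\lambda_i$ and
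$$\dot z^\pm=\mp kz^\pm+v^\pm,\qquad z^+(0)+z^-(0)=2\xi_i,\qquad z^+(T)=z^-(T),$$
where $v^\pm=\sum_j(\sin\hat x_j\mp5\hat\lambda_j\cos(\hat x_i)/k)$.

The amounts by which $|z^+|$ and $|z^-|$ exceed $\|v\|/k$ decay at rate $k$, forward and backward in time respectively. The boundary conditions then give
$$\|z\|\le\|v\|/k+2|\xi_i|/(1-e^{-2kT})\le\|v\|/k+3|\xi_i|.\tag{16}$$
By linearity, (16) also holds for differences. For $R=0.1$, the map $p\mapsto v$ has Lipschitz constant at most $2(1+R^2)$. Thus (7a) holds with $C=0.64$, and $|\bar u_i|<1.2$ confirms that the bounds are inactive. Estimate (7b) follows from the differential equations.

**ii) Nominal stability.** The linearized OCP decouples along the eigenvalues $s\in[-2,2]$ of the adjacency matrix. As a function of the horizon, the closed loop decay rate $r$ of a mode solves the Riccati equation $r'=10+s^2-r^2$ with $r(0)=-s$. Since $r'\ge6$ whenever $|r|\le2$, we have $r(3)\ge2$.

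The linearization error in $v$ is at most $R^2\sum_{j\in\mathcal N_i}\|p_j\|$. Apply (16) at every agent, and use that the adjacency matrix has spectral norm at most two. In the Euclidean norm over agents,
$$\|p^*\|_2\le8.2\|\xi\|_2,\qquad\|p^*-p^*_{\rm lin}\|_2\le15R^2\|\xi\|_2.$$
The nonlinear and linearized closed loop vector fields therefore differ by at most $50R^2\|\xi\|_2=\|\xi\|_2/2$. Assumption 2 holds with $K=\gamma_*=1$ and $R'=R/L_p$.

Theorems 1 and 2 thus apply with constants independent of $M$. With sufficiently fast iterations, the benchmark is locally stable with high probability under any loss probability below one. The same holds under sufficiently rare stalls with tail exponent $\alpha>2$.

## 7. Conclusions

The asynchronism that a large network tolerates is governed by the outages along paths in space and time. For contractive SBDP and a stabilizing MPC design, this gives exponential stability without delay bounds and with constants independent of the network size. On grids, no controller for the test network tolerates a larger class of outage distributions. For power laws, the critical exponent is $D+1$, and away from it the scheme attains the optimal order of the network size or of the overshoot probability.

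The constants are conservative, and the guarantees are local unless the assumptions hold globally. The converse concerns outages that cut an input off from new measurements, and it uses an arbitrarily small model mismatch. The moment tests in Theorem 4 leave a logarithmic window, in which the theorem gives the dichotomy without identifying the case. Non-contractive iterations and state constraints are not treated.
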